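# Short Proofs for the Space-Alternating Generalized EM Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The main theorem of Fessler and Hero on the space-alternating generalized EM (SAGE) algorithm states that each update raises the penalized likelihood by at least as much as it raises the surrogate function. We prove it at full strength by integrating one tangent-line inequality for the exponential. The proof needs no entropy decomposition, likelihood ratio, appeal to Jensen's inequality, or assumption on supports.**

**We also treat the two other theorems proved in their paper. The claim that SAGE is asymptotically faster than EM, for $p$ linearly independent signals in Gaussian noise with a diagonal penalty, is false as stated. We prove it for $2\le p\le 19$ and give counterexamples for every $p\ge 20$. The theorem on convergence in norm is proved under its original hypotheses, including the worst-case rate.**

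## I. Introduction

Expectation-maximization (EM) algorithms [2] replace a difficult likelihood by a sequence of easier surrogate functions. The SAGE method of Fessler and Hero [1] updates one group of parameters at a time and lets each group have its own hidden data. The method rests on its monotonicity theorem [1, Theorem 1], which we take to be the main theorem of that paper.

Several routes to monotonicity are known. The original proof follows [2]: it splits the surrogate into a log-likelihood, a cross-entropy, and a channel term, and bounds the cross-entropy by Jensen's inequality. Related treatments use Kullback proximal steps [3] or block successive bounds [4]. The shortest proof we know applies Jensen's inequality to a likelihood ratio. It goes back to Baum *et al.* [5] and was written out for SAGE by Roche [6].

Here we exponentiate the objective, which makes it linear in the hidden-data density. The theorem is then the integral of $e^a\ge e^b(1+a-b)$. This device is Pólya's, from his proof of the arithmetic–geometric mean inequality [7, Ch. 2], and it also underlies the usual proof of Jensen's inequality. The saving over [1] is substantial. The saving over [5], [6] is small, and consists of removing steps and a hypothesis rather than introducing a new principle.

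One might instead regard the rate comparison [1, Theorem 2] as the central result. It cannot be proved at full strength, because it is false. Its published proof treats the eigenvalues of a Gauss–Seidel matrix as real, and an example studied by Sun and Ye [8] and by Lee and Wright [9] contradicts its conclusion. We determine exactly the dimensions in which it holds. The closest upper bounds we know, in [8] and [10], control the contraction over one sweep rather than the spectral radius. We have not found our bound, or the resulting threshold, in the literature.

Section II defines the algorithm and proves the main theorem, independently of everything that follows. Section III settles the Gaussian comparison, using an inequality proved in Appendix B. Appendix A proves the theorem on convergence in norm. Theorems are numbered as in [1].

## II. The SAGE Algorithm

### A. Problem

Given an observation $Y=y$ with density $f(y;\theta)$ and a real-valued penalty $P$, one seeks to maximize

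$$\Phi(\theta)\triangleq\log f(y;\theta)-P(\theta),\qquad \theta\in\Theta\subset\mathbb R^p. \tag{1}$$

An *index set* is a nonempty subset $S$ of $\{1,\dots,p\}$. Its complement is $\tilde S$, and we write $\theta=(\theta_S,\theta_{\tilde S})$.

### B. Hidden-Data Space

*Definition 1:* A random vector $X^S$ with density $f(x;\theta)$ is an *admissible hidden-data space* for $\theta_S$ if

$$f(y,x;\theta)=f(y\mid x;\theta_{\tilde S})\,f(x;\theta). \tag{2}$$

Fix a current estimate $\bar\theta$, and put

$$\mu(dx)\triangleq f(y\mid x;\bar\theta_{\tilde S})\,dx,\qquad \ell_\theta(x)\triangleq\log f(x;\theta)-P(\theta).$$

For every $\theta=(\theta_S,\bar\theta_{\tilde S})\in\Theta$, integrating (2) over $x$ gives

$$e^{\Phi(\theta)}=\int e^{\ell_\theta}\,d\mu. \tag{3}$$

The role of admissibility is that one measure $\mu$ serves for all $\theta_S$.

### C. Algorithm

For the same $\theta$, the SAGE surrogate is

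$$\phi^S(\theta_S;\bar\theta)\triangleq E\{\ell_\theta(X^S)\mid Y=y;\bar\theta\}
=e^{-\Phi(\bar\theta)}\int e^{\ell_{\bar\theta}}\,\ell_\theta\,d\mu. \tag{4}$$

An integrand with the weight $e^{\ell_{\bar\theta}}$ is taken to be zero wherever that weight vanishes.

At iteration $i$, the algorithm selects an index set $S=S^i$ and an admissible $X^S$. It takes $\theta_S^{i+1}$ to maximize $\phi^S(\theta_S;\theta^i)$ subject to $(\theta_S,\theta^i_{\tilde S})\in\Theta$, and sets $\theta^{i+1}_{\tilde S}=\theta^i_{\tilde S}$. The optional subiterations of [1] count as further iterations with the same $S$.

Two conventions are implicit in [1]. First, the E-step is defined: at a current estimate, $\Phi(\bar\theta)$ and $\phi^S(\bar\theta_S;\bar\theta)$ are finite, and the other expectations (4) exist, possibly as infinite values. Second, $\bar\theta$ is a *fixed point* if $\bar\theta_S$ maximizes $\phi^S(\cdot\,;\bar\theta)$ for each $S$ used. The iterates then stay at $\bar\theta$ if the maximizers are unique or ties are resolved in favor of the current value.

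### D. Monotonicity

*Theorem 1:* For any SAGE algorithm, 1) the values $\Phi(\theta^i)$ are nondecreasing, 2) every maximizer of $\Phi$ is a fixed point, and 3) with $S=S^i$,

$$\Phi(\theta^{i+1})-\Phi(\theta^i)\ge\phi^S(\theta_S^{i+1};\theta^i)-\phi^S(\theta_S^i;\theta^i).$$

*Proof:* Let $\theta=(\theta_S,\bar\theta_{\tilde S})\in\Theta$ and $\Delta=\phi^S(\theta_S;\bar\theta)-\phi^S(\bar\theta_S;\bar\theta)$. For any real $c\le\Delta$, the inequality $e^a\ge e^b(1+a-b)$ together with (3) and (4) gives

$$e^{\Phi(\theta)}\ \ge\int e^{\ell_{\bar\theta}+c}\,(1+\ell_\theta-\ell_{\bar\theta}-c)\,d\mu
\ =\ e^{\Phi(\bar\theta)+c}\,(1+\Delta-c)\ \ge\ e^{\Phi(\bar\theta)+c}. \tag{5}$$

Hence $\Phi(\theta)-\Phi(\bar\theta)\ge\Delta$, which gives 3). An M-step has $\Delta\ge0$, which gives 1). If $\bar\theta$ maximizes $\Phi$, then $\Delta\le0$ for every feasible $\theta_S$, which gives 2). □

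Three remarks relate this proof to the earlier ones.

- The proof in [6] forms a ratio of densities, assumed not to vanish, changes measure, cancels the channel, and invokes Jensen's inequality. In (5) one scalar inequality is integrated once. The support of $f(x;\theta)$ may vary with $\theta$.

- Only (3) and (4) are used, so $\mu$ may be any measure. This covers discrete data and noiseless channels. For example, the Gaussian SAGE algorithm of [1] has $Y=X^S+\sum_{j\ne k}a_j\theta_j$, and $\mu$ is a point mass. The term $E\{\log f(y\mid X^S)\mid Y=y\}$ in the original proof is not defined in that case.

- Any proof of Theorem 1 also proves the weighted arithmetic–geometric mean inequality. Take positive weights $a_1,\dots,a_n$ with sum one, and positive numbers $t_j$, scaled so that all exceed one. Let $\Theta=\{0,1\}$ and $P=0$. For small $\varepsilon>0$, let $X=j$ with probability $\varepsilon a_jt_j^{\theta}$, and $X=0$ otherwise. If one observes only that $X\neq0$, then SAGE moves from $0$ to $1$, and part 3) reads $\log\sum a_jt_j\ge\sum a_j\log t_j$. In this case (5) is Pólya's proof, so the general theorem costs no more than this special case.

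## III. Example: Linear Gaussian Measurements

### A. EM and SAGE Algorithms

Let $Y\sim\mathcal N(\mathbf A\theta,\Pi)$, where $\mathbf A$ has $p$ linearly independent columns and $\Pi$ is positive definite. Let $P(\theta)=\frac12\theta'\mathbf P\theta$, with $\mathbf P$ diagonal and nonnegative. Write

$$\mathbf F=\mathbf A'\Pi^{-1}\mathbf A=\mathbf L+\mathbf D_F+\mathbf L',\qquad
\mathbf H=\mathbf F+\mathbf P=\mathbf L+\mathbf D_H+\mathbf L',$$

where $\mathbf L$ is strictly lower triangular and $\mathbf D_F,\mathbf D_H$ are diagonal.

The EM algorithm of [1] adds $(p\mathbf D_F+\mathbf P)^{-1}\nabla\Phi(\theta)$ to $\theta$. The SAGE algorithm maximizes $\Phi$ over each coordinate in turn. Their root-convergence factors, per update of all parameters, are the spectral radii

$$\rho_{\rm EM}=\rho\big(\mathbf I-(p\mathbf D_F+\mathbf P)^{-1}\mathbf H\big),\qquad
\rho_{\rm SAGE}=\rho\big(\mathbf I-(\mathbf D_H+\mathbf L)^{-1}\mathbf H\big). \tag{6}$$

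### B. Convergence Rates

Theorem 2 of [1] asserts that $\rho_{\rm SAGE}<\rho_{\rm EM}<1$, with no restriction on $p$. For $p=1$ both factors are zero. For $p\ge2$ the correct statement is as follows, with $1/0=\infty$.

*Theorem 2:* In the model above, let $p\ge2$ and $\gamma_p=\min\{1,\,2p\sin^2(\pi/p)\}$.

1. One has $0<\rho_{\rm EM}<1$ and
$$\frac1{\rho_{\rm SAGE}}-1>\gamma_p\Big(\frac1{\rho_{\rm EM}}-1\Big). \tag{7}$$
2. If $p\le19$, then $\gamma_p=1$, so $\rho_{\rm SAGE}<\rho_{\rm EM}<1$.
3. If $p\ge20$, then no larger constant can replace $\gamma_p$ in (7), and there are problems with $\mathbf P=\mathbf 0$ and $\rho_{\rm SAGE}>\rho_{\rm EM}$.

*Proof:* 1) Rescaling the coordinates changes the matrices in (6) by a similarity, so assume $\mathbf D_H=\mathbf I$. The positive definite matrix $\mathbf D_F^{-1/2}\mathbf F\mathbf D_F^{-1/2}$ has trace $p$, so its eigenvalues lie in $(0,p)$. Hence $\mathbf 0\prec\mathbf H\prec p\mathbf D_F+\mathbf P$. It follows that $r=\rho_{\rm EM}$ lies in $(0,1)$ and that

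$$\mathbf H\succeq(1-r)(p\mathbf D_F+\mathbf P).$$

Put $\tau=p(1-r)/r$. Substituting $\mathbf P=\mathbf H-\mathbf F$ gives $\mathbf H+(\tau/p)\mathbf F\succeq\tau\mathbf D_F$. Since $\mathbf F\succeq\mathbf 0$,

$$\mathbf I+(1+\tau)(\mathbf L+\mathbf L')=\mathbf H+\tau(\mathbf F-\mathbf D_F)\succeq\mathbf 0.$$

This matrix is therefore the Gram matrix of unit vectors $u_1,\dots,u_p$.

Let $\nu\ne0$ be a possibly complex eigenvalue of the SAGE matrix, with unit eigenvector $v$. Then

$$\nu(\mathbf I+\mathbf L)v=-\mathbf L'v. \tag{8}$$

Set $w_k=v_ku_k$ and, with $*$ denoting conjugate transpose,

$$z=\sum_{j<k}w_k^*w_j=(1+\tau)\,v^*\mathbf Lv,\qquad
s=\Big\|\sum_kw_k\Big\|^2=1+2\operatorname{Re}z.$$

Multiplying (8) by $(1+\tau)v^*$ yields $\nu(1+\tau+z)=-\bar z$. Thus $z\neq0$ and

$$|\nu|^{-2}=1+\frac{(1+\tau)(\tau+s)}{|z|^2}. \tag{9}$$

Let $\kappa=\gamma_p/p$, so that $\kappa\le1/p$ and $\kappa\le2\sin^2(\pi/p)$. Lemma 1 of Appendix B then gives $\kappa|z|<1/2$ and

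$$2\kappa|z|^2\le\big(1+\sqrt{2s/3}\big)^2\le1+s+\sqrt{3s}.$$

Using $\tau\sqrt{3s}\le s+3\tau^2/4$, we obtain

$$|z|^2(2\kappa\tau+\kappa^2\tau^2)<\tau(1+s)+\tau\sqrt{3s}+\tau^2/4\le(1+\tau)(\tau+s).$$

By (9), $|\nu|^{-1}>1+\kappa\tau$, which proves (7).

2) The condition $\gamma_p=1$ is equivalent to $g(p)\ge p/2$, where $g(p)=p^2\sin^2(\pi/p)$. For $p\ge2$ the function $g$ is increasing, with $g(2)=4$, $g(6)=9$, $g(10)>9.5$, and $g(p)<\pi^2<10$. Hence $\gamma_p=1$ exactly when $p\le19$.

3) We use the example of [8], [9], and follow [8] in letting it approach a singular matrix. Take $\mathbf P=\mathbf 0$, $\Pi=\mathbf I$, and $\mathbf A=\mathbf H^{1/2}$, where

$$\mathbf H=\delta\mathbf I+(1-\delta)\mathbf 1\mathbf 1',\qquad 0<\delta<1.$$

Then $\rho_{\rm EM}=1-\delta/p$. For $v_k=q^k$ and $\nu=q^p$ with $q\neq0$, row $k$ of (8), divided by $q^{k+1}$, reads

$$q^{p-1}+(1-\delta)(1+q+\dots+q^{p-2})=0.$$

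By continuity of roots, this equation has a root $q$ tending to $e^{2\pi\sqrt{-1}/p}$ as $\delta\to0$. Summing the geometric series gives

$$\nu^{-1}=1+\frac{\delta}{1-\delta}\,(1-q^{-1}).$$

Therefore

$$\frac1{\rho_{\rm SAGE}}-1\le|\nu|^{-1}-1=2\delta\sin^2(\pi/p)+o(\delta),\qquad
\frac1{\rho_{\rm EM}}-1=\frac\delta p+o(\delta).$$

For $p\ge20$, the ratio of the right sides tends to $\gamma_p<1$. Both claims follow. □

## IV. Discussion

The monotonicity of SAGE depends on a single structural fact: with $\theta_{\tilde S}$ fixed, the likelihood is the integral of the hidden-data density against a fixed measure. A tangent line to the exponential then gives all three parts of the theorem.

The speed advantage over EM is less general. In the Gaussian model with a diagonal penalty, it is guaranteed precisely for $2\le p\le19$. The counterexamples have nearly collinear signals. They do not affect Theorem 1 or the experimental findings of [1].

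## Appendix A
## Monotone Convergence in Norm

We now prove [1, Theorem 3]. Part 1 is the original argument in compressed form. For part 2, [1] refers to a separate report (see also [11]). We prove it directly by the classical invariant-cone argument of stability theory. The corresponding result for differentiable iteration maps is in [12, Ch. 10].

Let $\hat\theta$ be a fixed point. Write $\zeta=(\theta_S;\bar\theta_S,\bar\theta_{\tilde S})$ and $\hat\zeta=(\hat\theta_S;\hat\theta_S,\hat\theta_{\tilde S})$, and let $d(\zeta)$ be the gradient of $\phi^S$ in its first argument. Partition the averaged Jacobian of $d$ as

$$[-\mathbf U\ \ \mathbf V\ \ \mathbf W]=\int_0^1(\nabla d)\big(\hat\zeta+t(\zeta-\hat\zeta)\big)\,dt. \tag{10}$$

Let $\mathbf M^S(\zeta)$ be the linear map that replaces $e_S$ by $\mathbf U^{-1}(\mathbf Ve_S+\mathbf We_{\tilde S})$ and leaves $e_{\tilde S}$ unchanged. In this appendix, $\|e\|$ is the Euclidean length of $\mathbf Te$ for a fixed nonsingular $\mathbf T$, and matrices have the induced norm.

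*Definition 2:* Let $\mathcal R_+\subset\Theta$ be an open ball centered at $\hat\theta$. Call $\zeta$ an *ascent pair* for $S$ if $\bar\theta\in\mathcal R_+$, $(\theta_S,\bar\theta_{\tilde S})\in\Theta$, and $\phi^S(\theta_S;\bar\theta)\ge\phi^S(\bar\theta_S;\bar\theta)$. The ball is a *region of monotone convergence* for $S^1,\dots,S^K$ if there is an $\alpha<1$ such that, for all ascent pairs $\zeta_k$ for $S^k$,

1. the integral (10) exists and $\mathbf U$ is invertible;
2. $\|\mathbf M^{S^k}(\zeta_k)\|\le1$;
3. $\|\mathbf M^{S^K}(\zeta_K)\cdots\mathbf M^{S^1}(\zeta_1)\|\le\alpha$.

Let $\hat{\mathbf M}$ be the product in condition 3 with every factor evaluated at its $\hat\zeta$, and put $e^i=\theta^i-\hat\theta$. Following [12], the *root-convergence factor* is the supremum of $\limsup_j\|e^{jK}\|^{1/j}$ over the sequences started in $\mathcal R_+$. The supremum is necessary, since a sequence started at $\hat\theta$ has factor zero.

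*Theorem 3:* Suppose that i) the algorithm cycles through index sets $S^1,\dots,S^K$ covering $\{1,\dots,p\}$, ii) $\hat\theta$ is an interior fixed point, iii) for $\bar\theta\in\mathcal R_+$ the M-step maxima are interior, iv) each $\phi^{S^k}$ is twice differentiable in its arguments jointly, and v) $\mathcal R_+$ is a nonempty region of monotone convergence.

1. If $\theta^0\in\mathcal R_+$, then $\|e^{i+1}\|\le\|e^i\|$ and $\|e^{(j+1)K}\|\le\alpha\|e^{jK}\|$ for all $i,j$.
2. The root-convergence factor equals $\rho=\rho(\hat{\mathbf M})$, and $\rho\le\alpha$.

*Proof:* If $\theta^i\in\mathcal R_+$, then $\zeta=(\theta_S^{i+1};\theta^i)$ is an ascent pair, and $d(\zeta)=d(\hat\zeta)=0$ because the maxima are interior. An everywhere differentiable function on $[0,1]$ with integrable derivative satisfies the fundamental theorem of calculus [13, Theorem 7.21]. The matrix (10) therefore annihilates $\zeta-\hat\zeta$, which says that $e^{i+1}=\mathbf M^S(\zeta)e^i$. Conditions 2 and 3 give part 1 by induction.

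By part 1, $\zeta-\hat\zeta=O(\|e^i\|)$. Differentiability of $d$ at $\hat\zeta$ thus gives $e^{i+1}=\mathbf M^S(\hat\zeta)e^i+o(\|e^i\|)$, uniformly over sequences. With $x_j=e^{jK}$, it follows that for each fixed $n$,

$$x_{j+n}=\hat{\mathbf M}^nx_j+o(\|x_j\|). \tag{11}$$

We use Gelfand's formula, $\|\mathbf B^n\|^{1/n}\to\rho(\mathbf B)$ for any square matrix $\mathbf B$. Given $\sigma>\rho$, choose $n$ with $\|\hat{\mathbf M}^n\|<\sigma^n$. By (11), $\|x_{j+n}\|\le\sigma^n\|x_j\|$ for all large $j$. The root-convergence factor is therefore at most $\rho$, and $\rho\le\|\hat{\mathbf M}\|\le\alpha$.

For the reverse bound, assume $\rho>0$. Take $\sigma\in(0,\rho)$ larger than all eigenvalue moduli below $\rho$. Let $\mathbf J$ be the real spectral projector of $\hat{\mathbf M}$ for the eigenvalues of modulus $\rho$. Apply Gelfand's formula to the inverse of $\hat{\mathbf M}$ on the range of $\mathbf J$, and to $\hat{\mathbf M}$ on the kernel of $\mathbf J$. For some $n$ and all $x$,

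$$\|\hat{\mathbf M}^n\mathbf Jx\|\ge2\sigma^n\|\mathbf Jx\|,\qquad
\|\hat{\mathbf M}^n(x-\mathbf Jx)\|\le\sigma^n\|x-\mathbf Jx\|.$$

Consider the Lipschitz function $h(x)=\|\mathbf Jx\|-\|x-\mathbf Jx\|$. If $h(x)>0$, then $\|\mathbf Jx\|\ge\|x\|/2$, so

$$h(\hat{\mathbf M}^nx)\ge\sigma^nh(x)+\sigma^n\|x\|/2.$$

For small $x$, the last term absorbs the remainder in (11). Choose $x_0$ small with $h(x_0)>0$. All later errors are no larger, so induction gives $h(x_{jn})\ge\sigma^{jn}h(x_0)$. Since $h(x)\le\|\mathbf J\|\,\|x\|$, the factor is at least $\sigma$. Letting $\sigma\uparrow\rho$ finishes the proof. □

## Appendix B
## A Bound on Triangular Sums

*Lemma 1:* Let $p\ge2$, and let $w_1,\dots,w_p$ be complex vectors whose Euclidean norms satisfy $\sum_k\|w_k\|^2=1$. Put $z=\sum_{j<k}w_k^*w_j$ and $s=\|\sum_kw_k\|^2$. Then

$$|z|\le\frac{p-1}2\qquad\text{and}\qquad |z|\le\frac1{2\sin(\pi/p)}+\sqrt{\frac{ps}3}.$$

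*Proof:* The first bound follows by summing $|w_k^*w_j|\le(\|w_k\|^2+\|w_j\|^2)/2$.

For the second, write $w_k=m+b_k$ with $\sum_kb_k=0$. Then $\|m\|^2=s/p^2$ and $\sum_k\|b_k\|^2=1-s/p$. With $t=\sum_k\big(k-\frac{p+1}2\big)b_k$, we have $z=z_0+z_1$, where

$$z_0=\sum_{j<k}b_k^*b_j,\qquad z_1=\frac{(p-1)s}{2p}+(t^*m-m^*t).$$

The first term of $z_1$ is real and the second is imaginary. The Cauchy–Schwarz inequality gives $\|t\|^2\le(p^3/12)(1-s/p)$, so

$$|z_1|^2\le\frac{s^2}4+\frac{ps}3\Big(1-\frac sp\Big)\le\frac{ps}3.$$

Since $\sum_kb_k=0$, we can write $b_k=x_k-x_{k-1}$ for a $p$-periodic sequence $x_k$ with mean zero. Then $z_0=\sum_kb_k^*x_{k-1}$. Differencing multiplies the $l$th discrete Fourier coefficient of this sequence by a number of modulus $2\sin(\pi l/p)$, and the zeroth coefficient vanishes. Parseval's identity therefore gives the discrete Wirtinger inequality [14],

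$$4\sin^2(\pi/p)\sum_k\|x_k\|^2\le\sum_k\|b_k\|^2\le1.$$

By Cauchy–Schwarz, $|z_0|\le1/(2\sin(\pi/p))$. □
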